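# Witness Finding: Tight Round Lower Bounds for Pseudo-Deterministic Black-Box Reductions from Search to Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of decision queries are needed to find a *canonical* member of an unknown family of subsets of an $m$-element set. By the Isolation Lemma, one round of weighted-decision queries finds some member, but the output depends on the random seed. For matching and matroid intersection, polylogarithmically many rounds suffice to make the output canonical. Ghosh and Gurjar [10] asked for the most general setting in which this is possible.

We show that, for general families, a pseudo-deterministic black-box reduction with polynomially many queries per round needs $\Omega(m/\log m)$ rounds. This holds even if it may ask arbitrary NP queries about the family. Thus, plain self-reduction is optimal up to a constant factor. The bound applies to matroid matching and to the intersection of three matroids in the rank oracle model.

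More generally, for any class closed under taking nonempty subfamilies, the optimal number of rounds of NP queries is $\Theta(1+\log K/\log m)$, where $K$ is the size of its largest family. We also prove the $\Omega(m/\log m)$ bound for finding a canonical monomial or non-root of a black-box multilinear polynomial over a finite field.

**Keywords and phrases** Search-to-Decision Reduction, Pseudo-determinism, Parallel Complexity, Isolation Lemma, Matroid Matching

## 1 Introduction

There are two standard ways to solve a search problem with a decision oracle. Self-reduction fixes a solution a few bits at a time. It always returns the same solution, but it is sequential. Isolation adds random weights or constraints that single out one solution, and reads all its bits at once. It is parallel, but different runs may return different solutions. We ask whether one general method can have both advantages.

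Let $E$ be a ground set of size $m$, and let $F\subseteq 2^E$ be an unknown nonempty family of solutions. The task is to output a member of $F$. We consider the following decision queries.

- **Weighted decision:** given integer weights $\mathbf w$ on $E$ and a target $W$, is there a $B\in F$ with $\mathbf w(B)\ge W$?
- **NP query of width $d$:** does a given nondeterministic procedure accept, where each of its paths tests at most $d$ sets for membership in $F$?
- **Monotone query:** does $F$ have a given property that is preserved under adding members?

Weighted decision is a special case of each of the other two. NP queries can also ask about several solutions at once, about non-solutions, and about new instances built from $F$.

### Randomized and pseudo-deterministic reductions

The Isolation Lemma of Mulmuley, Vazirani and Vazirani [23] finds a member of any nonempty $F$ with high probability. It uses polynomially many weighted-decision queries, which can all be asked in one round. The hashing method of Valiant and Vazirani [25] does the same with NP queries [4].

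A randomized search algorithm is *pseudo-deterministic* [9] if every input has a solution that is returned with probability at least $2/3$. Parallel reductions with this guarantee are known for bipartite matching [13], general matching [2] and matroid intersection [10]. The first two are deterministic, and the third was derandomized in [11]. Bipartite matching is now known to be in NC [8].

These reductions use the structure of a particular polytope, whereas the Isolation Lemma uses no structure. This led Ghosh and Gurjar [10] to ask how generally deterministic or pseudo-deterministic parallel reductions to weighted decision exist.

For general families, the baseline is self-reduction. With weights in $\{0,\pm1\}$, one query tests whether a partial assignment extends to a solution. So $m$ queries fix $\lfloor\log m\rfloor$ further elements, and $O(m/\log m)$ rounds suffice.

### Our contributions

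Our main result says that the baseline is optimal, even with a much stronger oracle and a much weaker requirement on the output. No restriction is placed on the computation between queries.

▶ **Theorem 1** (Asymptotic version of Theorem 11)**.** *Consider a randomized algorithm that uses $o(m/\log m)$ rounds, each with $\mathrm{poly}(m)$ NP queries of width $\mathrm{poly}(m)$. There is a nonempty family $F\subseteq 2^E$ on which every member of $F$ is output with probability at most $2^{-(1/4-o(1))m}$. Pseudo-deterministic search with such queries needs $\Omega(m/\log m)$ rounds.*

The lower bound applies inside any fixed family. This lets us determine the round complexity of every *hereditary* class, that is, every class of nonempty families closed under taking nonempty subfamilies.

▶ **Theorem 2.** *Let $\mathcal C$ be a hereditary class on $m\ge2$ elements whose largest family has $K$ members. A pseudo-deterministic search algorithm for $\mathcal C$ with $m^c$ NP queries of width $m^c$ per round needs $\Omega_c(\log K/\log m)$ rounds. Conversely, there is one with $\max\{1,\lceil\log K/\log m\rceil\}$ rounds of $O(m^4)$ NP queries of width one.*

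Hence, a hereditary class has such a reduction with polylogarithmically many rounds exactly when its families have quasi-polynomial size. The upper bound uses queries with hash constraints, and we do not claim it for weighted decision alone.

### Beyond two matroids

In *matroid matching*, the ground set of a matroid is divided into pairs, and we seek a base that is a union of pairs. The reduction of [10] works for any two matroids given by oracles. We show that it extends neither to this problem nor to three matroids.

▶ **Theorem 3.** *Consider matroid matching, or finding a common base of three matroids, on $m=4k$ elements with rank oracles. Allow $\mathrm{poly}(m)$ queries per round, each about a nondeterministic procedure with $\mathrm{poly}(m)$ rank calls on every path. Then pseudo-deterministic search needs $\Omega(m/\log m)$ rounds.*

Theorem 1 also rules out any relativizing pseudo-deterministic version of the Valiant–Vazirani reduction.

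▶ **Theorem 4.** *There is an oracle $O$ for which the following holds. No probabilistic polynomial-time machine with free access to $O$ and $o(n/\log n)$ rounds of $\mathrm{NP}^O$ queries pseudo-deterministically solves this problem: given $1^n$, find a string in $O\cap\{0,1\}^n$ if there is one.*

### Algebraic algorithms

Randomized parallel algorithms for matching problems work by evaluating a polynomial whose monomials are the solutions. Evaluations are not covered by Theorem 1, so one might hope to gain by using them directly. The same lower bound holds.

▶ **Theorem 5** (Consequence of Theorem 14)**.** *Let $\mathbb F$ be any finite field. Suppose a nonzero multilinear $f\in\mathbb F[x_1,\dots,x_m]$ is accessed through $\mathrm{poly}(m)$ evaluations over $\mathbb F$ per round. Pseudo-deterministically finding a monomial of $f$, or a non-root in $\mathbb F^m$, needs $\Omega(m/\log m)$ rounds. For non-roots this is tight when $|\mathbb F|\ge 2m$.*

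### Arbitrary classes

For monotone queries we get a characterization that covers all classes. A *selector* for $\mathcal C$ is a function $S$ with $S(F)\in F$ for every $F\in\mathcal C$. A chain $F_1\subset\dots\subset F_a$ in $\mathcal C$ is *alternating* if $S(F_i)\ne S(F_{i+1})$ for all $i<a$. Let $\mathrm{alt}(\mathcal C)$ be the minimum, over all selectors, of the largest such $a$.

▶ **Theorem 6.** *If $\mathcal C$ has a pseudo-deterministic search algorithm with $r$ rounds of $q$ monotone queries, then $\mathrm{alt}(\mathcal C)\le 3(q+1)^r$. Conversely, for $q\ge m$ it has a deterministic algorithm with $\lceil\log_{q+1}\mathrm{alt}(\mathcal C)\rceil+1$ rounds of $q$ monotone queries, which need not be efficiently describable.*

In particular, a quasi-polynomial bound on $\mathrm{alt}(\mathcal C)$ is necessary for a pseudo-deterministic NC reduction that sees $F$ only through weighted decision.

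### Discussion

All our lower bounds are black-box. They say nothing about explicitly given instances, such as linear matroid matching or polynomials with small circuits. Some restriction of this kind is to be expected: under a circuit hardness assumption, explicit NP search problems have deterministic one-round reductions to NP [20]. The oracle also cannot be strengthened much, since one round of $\Sigma_2$ queries reveals the lexicographically first solution.

Two questions remain. Does the upper bound of Theorem 2 hold, up to polylogarithmic factors, with small-weight decision queries alone? Does Theorem 1 hold for queries that count exactly the solutions of a given weight?

## 2 Previous works

Lower bounds for *deterministic* reductions are classical. Karp, Upfal and Wigderson [18] proved a nearly linear round lower bound for independence systems with a rank oracle. Relativized limits on deterministic search-to-decision reductions appear in [16, 5].

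Such bounds do not transfer to our setting. An adversary for a deterministic algorithm builds an input that defeats one random seed, and a pseudo-deterministic algorithm is allowed to fail on that seed. A union bound over all inputs does not help either, as there are doubly exponentially many.

Several other lower bounds are close to ours.

- Kawachi, Rossman and Watanabe [19] study witness finding with monotone and NP queries. They bound the number of queries in one round, when any witness is acceptable.
- Chari, Rohatgi and Srinivasan [7] bound the number of random bits needed for isolation. A pseudo-deterministic algorithm may use any number of them.
- Goldreich, Goldwasser and Ron [12] and Goldwasser, Impagliazzo, Pitassi and Santhanam [15] prove pseudo-deterministic lower bounds for membership queries, without a decision oracle.
- Aaronson [1] proves relativized limits on randomized parallel NP queries, in the context of circuit lower bounds and learning.
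- Chakrabarty, Chen and Khanna [6] show that matroid intersection needs polynomially many rounds of rank queries, again without a decision oracle.

On the positive side, the general reduction to weighted decision can be derandomized in catalytic logspace [3].

### Deleting the canonical answer

Our starting point is an idea used by Goldwasser, Grossman, Mohanty and Woodruff [14] for one-pass streaming: find the canonical solution, delete it, and repeat. This gives a decreasing chain of inputs with distinct canonical solutions.

We view this chain as an ordered search problem. A monotone query changes its answer at most once along the chain. So, for a fixed seed, $r$ rounds of $q$ monotone queries cut the chain into at most $(q+1)^r$ intervals, with a constant output on each. This already handles weighted decision.

The argument fails for the two stronger models. An NP query can guess the last deleted solution, check that it is absent, and check that the next one is present. Linear queries can simply count the deletions. We therefore build *random* chains, in which each step removes everything that an independent run of the algorithm relied on. We show that a fresh run can do little more than ordered search on such a chain. Pseudo-determinism, however, forces it to locate its own position.

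## 3 Proofs

We first fix the model. Let $X$ be a set of $N$ candidate solutions, for example $X=2^E$, and let $F\subseteq X$ be the input. A *term* of width $d$ is a pair $(P,Z)$ of disjoint subsets of $X$ with $|P|+|Z|\le d$. It is *satisfied* if $P\subseteq F$ and $Z\cap F=\emptyset$.

An NP query of width $d$ is an arbitrary set of such terms, and its answer is yes if one of them is satisfied. The terms correspond to the accepting paths of the nondeterministic procedure. There are at most $(2N+1)^d$ terms in total.

For $r,q,d\ge1$, an *$(r,q,d)$-algorithm* draws a seed $\rho$, makes $r$ rounds of at most $q$ NP queries of width $d$, and outputs an element of $X$. Its queries and output are functions of $\rho$ and the answers of earlier rounds. We extend these functions arbitrarily to answer sequences that no input produces.

The algorithm is *$\varepsilon$-reproducible* if every nonempty $F$ has a member that is output with probability at least $\varepsilon$. Pseudo-determinism is the case $\varepsilon=2/3$. We write $G+z$ and $G-z$ for adding and removing one element.

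### 3.1 Proof of Theorem 1

Fix an $\varepsilon$-reproducible $(r,q,d)$-algorithm, and put

$$s=rqd,\qquad b=1+q\bigl(1+d\ln(2N+1)\bigr).$$

We define a *relaxed run*, which checks the negative part of a term only against members exposed in earlier rounds. It uses an *extended seed* $\sigma=(\rho,\pi_1,\dots,\pi_r)$. Here the $\pi_j$ are uniformly random orderings of all terms, independent of each other and of $\rho$.

---

**Algorithm 1** The relaxed run.

**Input:** A set $G\subseteq X$ and an extended seed $\sigma$.

1. Set $A_0\leftarrow\emptyset$.
2. For $j=1,\dots,r$:
   - Take the round-$j$ queries given by $\rho$ and the answers so far.
   - Call a term $(P,Z)$ *live* if $P\subseteq G$ and $Z\cap A_{j-1}=\emptyset$.
   - Answer a query yes if it has a live term, and in that case *select* its first live term in the order $\pi_j$. Otherwise answer no.
   - Let $A_j$ be the union of $A_{j-1}$ and the sets $P$ of the selected terms.
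3. Let $\mathrm{out}_\sigma(G)$ be the algorithm's output on these answers.
4. Set $R_\sigma(G)\leftarrow A_r\cup\{\mathrm{out}_\sigma(G)\}$.

---

Note that $A_r\subseteq G$ and $|R_\sigma(G)|\le s+1$.

▶ **Observation 7.** *Fix $\sigma$, and let $z\in G\setminus A_j$. The first $j$ rounds of the relaxed runs on $G$ and $G-z$ have the same queries, answers and selected terms. Moreover, if a query of round $j+1$ selects $(P,Z)$ on $G$, and $z\notin P$, then it selects the same term on $G-z$.*

**Proof.** Use induction on the rounds. If the earlier rounds agree, then removing $z$ creates no live term, and it destroys only those with $z\in P$. So a query with no live term still has none, and a first live term with $z\notin P$ remains first. ◀

Call a random set $G\subseteq X$ *$\lambda$-thin* if

$$\Pr[G=H]\le\lambda\Pr[G=H-z]\qquad\text{for all } z\in H\subseteq X. \tag{1}$$

Including each element independently with probability $\lambda/(1+\lambda)$ gives a $\lambda$-thin set. Any mixture of $\lambda$-thin distributions is $\lambda$-thin.

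The next two lemmas show that the relaxed run is usually accurate on a thin set, and that deleting what it exposed leaves a thin set.

▶ **Lemma 8.** *Fix $\sigma$, and let $G$ be $\lambda$-thin. With probability at least $1-s\lambda$, the relaxed run on $G$ has the same answers and output as the true run with seed $\rho$.*

**Proof.** Fix an ordering of $X$. For $j\le r$, $i\le q$ and $\ell\le d$, let $\mathcal B$ be the collection of sets $H$ with the following property. In the relaxed run on $H$, query $i$ of round $j$ selects a term $(P,Z)$, and $Z$ has an $\ell$-th element $z(H)$ that lies in $H$.

Let $H\in\mathcal B$ and $z=z(H)$. The term is live, so $z\notin A_{j-1}$. Also $z\notin P$, as $P$ and $Z$ are disjoint. By Observation 7, the same query selects the same term on $H-z$. Thus $z$ can be recovered from $H-z$, and the map $H\mapsto H-z(H)$ is injective on $\mathcal B$. By (1),

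$$\Pr[G\in\mathcal B]\le\lambda\sum_{H\in\mathcal B}\Pr[G=H-z(H)]\le\lambda .$$

Take a union bound over the $s$ triples $(j,i,\ell)$. With probability at least $1-s\lambda$, every selected term is satisfied by $G$, and then every relaxed yes is correct. Every relaxed no is correct as well, because $A_{j-1}\subseteq G$ implies that satisfied terms are live. So the two runs agree, round by round. ◀

▶ **Lemma 9.** *Fix $\sigma$. If $G$ is $\lambda$-thin, then so is $G\setminus R_\sigma(G)$.*

**Proof.** Write $\phi(H)=H\setminus R_\sigma(H)$, and fix $z\in J\subseteq X$. Suppose $\phi(H)=J$. Then $z\in H\setminus A_r$, so Observation 7 gives $R_\sigma(H-z)=R_\sigma(H)$. Hence $\phi(H-z)=J-z$.

Therefore $H\mapsto H-z$ maps $\phi^{-1}(J)$ injectively into $\phi^{-1}(J-z)$. Summing (1) over $H\in\phi^{-1}(J)$ gives $\Pr[\phi(G)=J]\le\lambda\Pr[\phi(G)=J-z]$. ◀

Next we bound the number of outputs along a chain. Later rounds depend on which terms were selected, so we need the selections to change rarely. This is the purpose of the random orderings, and the calculation is the standard one for records in a random permutation.

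▶ **Lemma 10.** *Fix $\rho$ and a chain $G_0\supseteq\dots\supseteq G_{T-1}$. Over the choice of $\pi_1,\dots,\pi_r$, the expected number of distinct elements among the outputs $\mathrm{out}_\sigma(G_t)$ is at most $b^r$.*

**Proof.** Partition $\{0,\dots,T-1\}$ into maximal intervals on which the first $j$ rounds, including the selected terms, are the same. Let $n_j$ be the number of intervals, so $n_0=1$. This partition depends only on $\pi_1,\dots,\pi_j$.

Condition on $\pi_1,\dots,\pi_{j-1}$, and take an interval $I$ of the partition for $j-1$ rounds. On $I$, the set $A_{j-1}$ and the round-$j$ queries are constant. Fix one of these queries, and let $\Lambda_t$ be its set of live terms on $G_t$. These sets decrease as $t$ increases in $I$, and they do not depend on $\pi_j$.

The answer or selection changes from $t$ to $t+1$ exactly when $\Lambda_t$ is nonempty and its first term is not in $\Lambda_{t+1}$. For nonempty $\Lambda_t$, this has probability

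$$\frac{|\Lambda_t|-|\Lambda_{t+1}|}{|\Lambda_t|}\le\sum_{i=|\Lambda_{t+1}|+1}^{|\Lambda_t|}\frac1i .$$

Summing over $t$ gives part of a harmonic sum with at most $(2N+1)^d$ summands. So the query causes at most $1+d\ln(2N+1)$ changes within $I$ in expectation.

There are at most $q$ queries, so $I$ splits into at most $b$ intervals in expectation. Hence $\mathbb E[n_j]\le b\,\mathbb E[n_{j-1}]$ and $\mathbb E[n_r]\le b^r$. The output is constant on each of the final $n_r$ intervals. ◀

We can now construct the hard chain.

▶ **Theorem 11.** *Every $\varepsilon$-reproducible $(r,q,d)$-algorithm on $N$ candidates satisfies*

$$\varepsilon^4N\le144\,(rqd)^2\Bigl(1+q\bigl(1+d\ln(2N+1)\bigr)\Bigr)^r .$$

**Proof.** Let $\lambda=\varepsilon^2/(8s)$ and $p=\lambda/(1+\lambda)$. Since $\lambda\le1/8$, we have $p\ge\varepsilon^2/(9s)$. If $pN<8$, then $\varepsilon^2N<72s$ and the claim holds. So assume $pN\ge8$, and put $T=\lfloor pN/(4s)\rfloor+1$.

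Let $G_0$ contain each element of $X$ independently with probability $p$. Independently draw extended seeds $\sigma,\sigma_0,\dots,\sigma_{T-1}$, and define

$$G_{t+1}=G_t\setminus R_{\sigma_t}(G_t).$$

By Lemma 9 and closure under mixtures, every $G_t$ is $\lambda$-thin. Also, $G_t$, $\sigma_t$ and $\sigma$ are mutually independent.

By Chebyshev's inequality, $|G_0|>pN/2$ with probability at least $1-4/(pN)\ge1/2$. Each step removes at most $2s$ elements, and $2s(T-1)\le pN/2$. So for every $t<T$, the set $G_t$ is nonempty with probability at least $1/2$.

Call $t<T$ a *hit* if

$$\mathrm{out}_\sigma(G_t)=\mathrm{out}_{\sigma_t}(G_t)\in G_t .$$

On any nonempty input, two independent true runs output the same member with probability at least $\varepsilon^2$. Applying Lemma 8 to both runs gives

$$\Pr[t\text{ is a hit}]\ge\frac{\varepsilon^2}{2}-2s\lambda=\frac{\varepsilon^2}{4}.$$

At a hit, $\mathrm{out}_\sigma(G_t)$ lies in $G_t\setminus G_{t+1}$. These difference sets are disjoint, so different hits give different outputs. The whole chain is independent of $\sigma$. Thus, by Lemma 10, the expected number of hits is at most $b^r$, and

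$$b^r\ge\frac{\varepsilon^2T}{4}\ge\frac{\varepsilon^2pN}{16s}\ge\frac{\varepsilon^4N}{144s^2}. \qquad ◀$$

To get Theorem 1, take $N=2^m$ and $q,d\le\mathrm{poly}(m)$. The right-hand side in Theorem 11 is then $m^{O(r)}$. If $r=o(m/\log m)$, this forces $\varepsilon\le2^{-(1/4-o(1))m}$. If $\varepsilon=2/3$, it forces $r=\Omega(m/\log m)$.

### 3.2 Proof of Theorem 2

For the lower bound, let $X$ be a largest family in $\mathcal C$. Every nonempty $F\subseteq X$ is a valid input. On these inputs we may discard the terms with $P\not\subseteq X$, replace each $Z$ by $Z\cap X$, and replace outputs outside $X$ by a fixed element of $X$. Theorem 11 with $N=K\le2^m$ then gives $K\le m^{O_c(r)}$.

For the upper bound, identify sets with vectors in $\mathbb F_2^m$, ordered lexicographically. We find the least member by repeated sampling, using the hashing method of [25, 4].

---

**Algorithm 2** Finding the least member of a family of size at most $K$.

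1. Set $y\leftarrow\infty$.
2. Repeat $r=\max\{1,\lceil\log K/\log m\rceil\}$ times:
   - For each $j\in\{1,\dots,m+1\}$, draw $8m^2$ independent uniform affine maps $h:\mathbb F_2^m\to\mathbb F_2^j$.
   - For all $h$, all $i\le m$ and all $\beta\in\{0,1\}$, ask in parallel whether some $x\in F$ has $x<y$, $h(x)=0$ and $x_i=\beta$.
   - If, for a map $h$, every $i$ has exactly one $\beta$ answered yes, record the vector of these values.
   - Replace $y$ by the least vector recorded in this round, if there is one.
3. Output $y$.

---

Each round has $O(m^4)$ queries of width one. A map $h$ records a vector exactly when that vector is the only member below $y$ that $h$ sends to zero.

Suppose $k\ge1$ members lie below $y$, and take $j$ with $2k\le2^j<4k$. By pairwise independence, a map into $\mathbb F_2^j$ records any given one of them with probability at least

$$2^{-j}(1-k2^{-j})\ge\frac1{8k}.$$

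These events are disjoint. So the map records one of the $\lceil k/m\rceil$ least members with probability at least $1/(8m)$. Except with probability $e^{-m}$, some map does so, and then fewer than $k/m$ members lie below the new $y$.

Since $m^r\ge K$, no member lies below $y$ after $r$ successful rounds. The failure probability is at most $re^{-m}\le me^{-m}<1/3$. ◀

### 3.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** We use the type of matroid behind the oracle lower bounds of Lovász [21] and Jensen and Korte [17]. Let $E$ be the edge set of $k$ disjoint 4-cycles, and pair each edge with its opposite edge. Let $X$ be the set of the $2^k$ perfect matchings. Each of them is a union of $k$ pairs.

For a nonempty $F\subseteq X$, call a set *excluded* if it is a union of $k$ pairs and is not in $F$. No two excluded sets differ by a single exchange of elements.

The $2k$-subsets of $E$ that are not excluded are the bases of a matroid $M_F$. To check the exchange axiom, take two such sets $B,B'$ and $e\in B\setminus B'$. If $B'\setminus B=\{f\}$, then $B-e+f=B'$. Otherwise, two choices of $f\in B'\setminus B$ give sets $B-e+f$ that differ by a single exchange, so one of them is not excluded.

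For the same reason, every set of size $2k-1$ lies in a base, and every set of size $2k+1$ contains one. So an excluded set has rank $2k-1$, and every other set $Y$ has rank $\min\{|Y|,2k\}$. A rank call therefore needs at most one membership test for $F$.

The bases of $M_F$ that are unions of pairs are exactly the members of $F$. Also, the graph is bipartite, so $X$ is the set of common bases of two partition matroids. The common bases of these two and $M_F$ are again exactly the members of $F$.

An algorithm for either problem is thus a $2/3$-reproducible $(r,\mathrm{poly}(m),\mathrm{poly}(m))$-algorithm on $N=2^{m/4}$ candidates. Theorem 11 gives the bound. ◀

**Proof of Theorem 4.** We may assume that each $\mathrm{NP}^O$ query consists of a nondeterministic oracle machine, its input, and a time bound in unary. Consider a machine $M$ with time bound $n^c$, where $c\ge1$. Fix $O$ at all lengths other than $n$, and let $F=O\cap\{0,1\}^n$. Stop $M$, with output $0^n$, if it attempts more than $r$ rounds.

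This gives an $(r+1,n^c,2n^c)$-algorithm, as follows. Query $i$ of round $j\le r$ reruns $M$ with its seed and the known answers of earlier rounds, making the direct calls to $O$ itself. It then guesses an accepting path for the $i$-th query of $M$ in round $j$, and rejects if there is no such query. The last round reruns $M$ in the same way and asks for each of its $n$ output bits.

By Theorem 11, there is a $\delta>0$, depending only on $c$, with the following property. For all large $n$ and $r=\lfloor\delta n/\log n\rfloor$, some nonempty $F$ has no member that the stopped machine outputs with probability at least $2/3$.

Now list all clocked machines so that each occurs infinitely often. At each stage, choose a sufficiently large $n$ exceeding all lengths fixed so far. Make $O$ empty at every other unfixed length up to $n^c$, and put the above $F$ at length $n$. Later stages do not affect this computation. If $M$ uses $o(n/\log n)$ rounds, then at all its sufficiently late stages it is never stopped, so $M$ itself fails. ◀

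### 3.4 Proof of Theorem 5

We prove a more general statement. The input is a nonzero vector $v\in\mathbb F^N$, where $\mathbb F$ is finite. A *linear query* is a linear functional $a$, and its answer is $a(v)$. The algorithm makes $r$ rounds of at most $q$ linear queries and outputs a functional. It is $\varepsilon$-reproducible if, for every $v\ne0$, some functional $a$ with $a(v)\neq0$ is output with probability at least $\varepsilon$.

Add a last round that queries only the output. For a fixed seed, the algorithm is then a tree of depth $r+1$. For a node $u$, let $L_u$ be the span of the queries answered on the way to $u$. If any input reaches $u$, then the inputs that reach it are exactly those with certain prescribed values on $L_u$.

Write $L(\rho,v)$ for the space $L_u$ at the leaf reached with seed $\rho$ on input $v$. Its dimension is at most $rq+1$.

For a space $W$ of functionals, let $W^\perp$ be the space of vectors on which all of them vanish. For another space $L$ of functionals, let $v|_L$ denote the linear form $a\mapsto a(v)$ on $L$. We use the following fact.

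> (∗) If $v$ is uniform in $W^\perp$, then $v|_L$ is uniform among the linear forms on $L$ that vanish on $L\cap W$.

Indeed, any such form extends to $L+W$ by zero on $W$, and then to all functionals. So the linear map $v\mapsto v|_L$ takes $W^\perp$ onto these forms.

The first lemma says that two runs overlap even when their inputs are independent.

▶ **Lemma 12.** *Suppose the algorithm is $\varepsilon$-reproducible and $\dim W<N$. Let $\rho,\rho'$ be seeds and let $v,v'$ be uniform in $W^\perp$, all four independent. Put $L=L(\rho,v)$ and $W'=W+L(\rho',v')$. Then*

$$\Pr[L\cap W'\ne L\cap W]\ge\varepsilon^2/2 .$$

**Proof.** First consider the experiment in which $v=v'$. With probability at least $1/2$ we have $v\ne0$. Given this, with probability at least $\varepsilon^2$ both runs output the same $a$ with $a(v)\ne0$. This $a$ lies in $L\cap W'$ but not in $W$. So the bound holds in this experiment.

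It remains to show that the event has the same probability in both experiments. Condition on $\rho$, $\rho'$ and the leaf reached by the run $(\rho',v')$. This fixes $W'$. If $v=v'$, then $v$ is now uniform in a coset $v_0+W'^\perp$ with $v_0\in W^\perp$. If $v$ is independent of $v'$, it is uniform in $W^\perp$.

Take a leaf $u$ of the tree of $\rho$ with $L_u\cap W'=L_u\cap W$. The form $v_0|_{L_u}$ vanishes on this intersection. So, by (∗), $v|_{L_u}$ has the same distribution in both experiments, and $u$ is reached with the same probability. Summing over all such leaves shows that the complementary event has the same probability in both. ◀

The second lemma is the ordered search bound for linear queries.

▶ **Lemma 13.** *Fix $\rho$ and spaces of functionals $W_0\subseteq\dots\subseteq W_T$. Then*

$$\sum_{t<T}\ \Pr_{v\in W_t^\perp}\bigl[L(\rho,v)\cap W_{t+1}\ne L(\rho,v)\cap W_t\bigr]\le2(q+1)^r .$$

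**Proof.** Let $P_t(u)$ be the probability that a uniform $v\in W_t^\perp$ reaches the node $u$. Partition $\{0,\dots,T\}$ into maximal intervals on which $L_u\cap W_t$ is constant. By (∗), $P_t(u)$ is constant on each of them. Let $\Psi(u)$ be the sum of these constants, one for each interval. At the root, $\Psi=1$.

Suppose at most $q'$ queries are asked at $u$. All children of $u$ have the same span $L'\supseteq L_u$, with $\dim L'\le\dim L_u+q'$. Their common partition refines that of $u$. Moreover,

$$\dim(L_u\cap W_t)\le\dim(L'\cap W_t)\le\dim(L_u\cap W_t)+q' .$$

Since the spaces $L'\cap W_t$ increase with $t$, each interval of $u$ splits into at most $q'+1$ intervals. For every $t$, the values of $P_t$ at the children sum to $P_t(u)$. Hence the values of $\Psi$ at the children sum to at most $(q'+1)\Psi(u)$.

Apply this with $q'=q$ for $r$ rounds and with $q'=1$ for the last round. The sum of $\Psi$ over all leaves is then at most $2(q+1)^r$.

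Finally, a leaf $u$ contributes $P_t(u)$ to the sum in the lemma only when $t$ is the last point of one of its intervals. Its total contribution is therefore at most $\Psi(u)$. ◀

▶ **Theorem 14.** *Over any finite field, every $\varepsilon$-reproducible algorithm on $\mathbb F^N$ with $r$ rounds of $q$ linear queries satisfies*

$$\varepsilon^2N\le4(rq+1)(q+1)^r.$$

**Proof.** Let $T=\lceil N/(rq+1)\rceil$ and $W_0=\{0\}$. For $t<T$, draw a fresh seed $\rho_t$ and a uniform $v_t\in W_t^\perp$, and put

$$W_{t+1}=W_t+L(\rho_t,v_t).$$

Then $\dim W_t\le t(rq+1)<N$ for all $t<T$. Draw $\rho$ independently of this chain. By Lemma 12, each summand in Lemma 13 has expectation at least $\varepsilon^2/2$. Hence $T\varepsilon^2/2\le2(q+1)^r$. ◀

For Theorem 5, let $v$ be the coefficient vector of $f$, so that $N=2^m$. Evaluating at a point and extracting a coefficient are both linear functionals. Thus a non-root or a monomial of $f$ is a functional that does not vanish on $v$. Theorem 14 gives $r=\Omega(m/\log m)$.

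For tightness, run the variable-by-variable method of [9] in blocks. In each round, try all $0/1$ settings of the next $\lfloor\log m\rfloor$ variables, and keep the first that leaves a nonzero polynomial. One exists because $f$ is multilinear. When $|\mathbb F|\ge2m$, a nonzero polynomial of degree at most $m$ vanishes at a random point with probability at most $1/2$ [24]. So $2m$ evaluations per setting make all choices correct with probability at least $1-m4^{-m}\ge2/3$. ◀

### 3.5 Proof of Theorem 6

The canonical outputs of a pseudo-deterministic algorithm form a selector. Take an alternating chain $F_1\subset\dots\subset F_a$ for this selector with $a\ge\mathrm{alt}(\mathcal C)$. For each $i<a$, a random seed gives the canonical output on both $F_i$ and $F_{i+1}$ with probability at least $1/3$. In that case the two outputs differ.

For a fixed seed, each round of monotone queries splits an interval of the chain into at most $q+1$ intervals with constant answers. So the output changes at most $(q+1)^r-1$ times along the chain. Hence $(a-1)/3\le(q+1)^r-1$, which proves the first claim.

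For the converse we use a level function, as in Markov's work on negations in circuits [22]. Fix an optimal selector $S$. For any family $F$, let $\ell(F)$ be the greatest length of an alternating chain in $\mathcal C$ whose families are all contained in $F$. This function is monotone, and $1\le\ell(F)\le\mathrm{alt}(\mathcal C)$ for $F\in\mathcal C$. A $(q+1)$-ary search finds its value $\ell$ in $\lceil\log_{q+1}\mathrm{alt}(\mathcal C)\rceil$ rounds.

If an alternating chain of length $\ell$ ends in $F'\subseteq F$, then $S(F')=S(F)$. Otherwise, appending $F$ would give a longer one. In one more round, ask for each $e\in E$ whether some alternating chain of length $\ell$ ends in a family $F'\subseteq F$ with $e\in S(F')$. For the fixed value $\ell$, these queries are monotone, and their answers give $S(F)$. ◀
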